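\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rp}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Threshold for the Existence of a Common Lyapunov Matrix of Large Gaussian Polytopic LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider polytopic linear parameter-varying (LPV) systems with $N$ vertices $G_i-\gamma I$, where the $G_i$ are independent $n\times n$ matrices with independent $\mathcal{N}(0,1/n)$ entries. We show that, for each fixed $N\ge2$, the existence of a common Lyapunov matrix has a sharp threshold $\gamma_N$ as $n\to\infty$. Above the threshold, one fixed polynomial in the $G_i$ and $G_i^\top$ is a common Lyapunov matrix with probability tending to one, and its condition number is bounded independently of $n$. The vertices become Hurwitz at $\gamma=1$, and the identity becomes a Lyapunov matrix at $\gamma=\sqrt2$. For two vertices we prove $1\le\gamma_2<1.03$, so the quadratic test is within three percent of the Hurwitz threshold. As $N\to\infty$ we prove $\gamma_N=\sqrt2-(C_*+o(1))N^{-2/5}$ with an explicit constant $C_*\approx0.778$.
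\end{abstract}

\end{frontmatter}

\section{Introduction}
Common quadratic Lyapunov functions are the standard stability certificate for switched and linear parameter-varying (LPV) systems (see, e.g., \cite{shorten2007}). Their existence is a linear matrix inequality (LMI), which can be tested numerically for given data. Analytical conditions are known mainly under structural assumptions, such as commuting vertices (\cite{narendra1994}) or a rank-one difference (\cite{shorten2003,king2006}). In the other direction, a stable switched system need not have a quadratic certificate (\cite{dayawansa1999}; see also \cite{ahmadi2016}).

Recently, \cite{li2026} asked for results that guarantee a common Lyapunov matrix before any LMI is solved. They showed that a matrix which is a strict Lyapunov matrix for one Hurwitz vertex and a non-strict one for another can be upgraded to a strict common one. They applied this to the primal-dual gradient flow of \cite{qu2019}, where a non-strict Lyapunov matrix is available from the saddle structure. This leaves open what happens without structure: do large unrelated Hurwitz matrices typically share a Lyapunov matrix?

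For one matrix, the classical model of a large unstructured system is $G-\gamma I$, where $G$ has independent $\mathcal{N}(0,1/n)$ entries (\cite{may1972}). For large $n$ it is Hurwitz when $\gamma>1$, while the identity is a Lyapunov matrix only when $\gamma>\sqrt2$ (see, e.g., \cite{tang2014}). Between these values, the Lyapunov matrix has to be adapted to $G$. To our knowledge, no threshold has been established for sharing it among several independent matrices of this kind.

In this work, we fix the number $N\ge2$ of independent Gaussian vertices, let $n\to\infty$, and prove three results. First, a sharp threshold $\gamma_N$ exists, and above it a common Lyapunov matrix is given by a polynomial formula that does not depend on $n$. Second, $1\le\gamma_2<1.03$. For $\gamma\ge1.03$, the Lyapunov matrix of the two vertices is found from one linear equation. Third, we determine the leading term of $\sqrt2-\gamma_N$ as $N\to\infty$. For large $N$ there is therefore an interval of $\gamma$ on which the whole polytope is Hurwitz and no common Lyapunov matrix exists.

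Our starting point is the convergence of Gaussian matrices to free circular operators (\cite{ht2005,schultz2005}). This convergence says nothing about Lyapunov matrices whose condition number grows with $n$, and controlling them is the main difficulty. We show that every subspace of small proportional dimension carries a bounded local solution of the Lyapunov inequalities. The combination step of \cite{li2026}, applied once to the matrix and once to its inverse, then removes both ends of the spectrum.

Section~\ref{sec:main} proves the existence of the threshold, and Section~\ref{sec:app} locates it for few and for many vertices. Section~\ref{sec:ex} evaluates the bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries \& Main Results}\label{sec:main}
\subsection{Notation}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\Rp y=(y+y^*)/2$, $[y,z]=yz-zy$, and $y_+$ for the positive part of a self-adjoint $y$. For a word $w=i_1\cdots i_L$ we put $|w|=L$ and $y_w=y_{i_1}\cdots y_{i_L}$. Polynomials are noncommutative and may involve adjoints. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$ with $N$ fixed. As in \cite{li2026},
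\[
\mathcal{P}_A^\varepsilon:=\{P\succ0:\ PA+A^\top P\preceq-\varepsilon I\}.
\]

\subsection{Common Lyapunov matrix}
Let $G_1,\ldots,G_N\in\mathbb{R}^{n\times n}$ be independent, with independent $\mathcal{N}(0,1/n)$ entries. Consider
\begin{align}\label{eq:lpv}
\dot x(t)=\sum_{i=1}^N\theta_i(t)A_{(i)}x(t),\quad A_{(i)}=G_i-\gamma I,
\end{align}
where $\theta_i(t)\ge0$ and $\sum_i\theta_i(t)=1$. Define
\begin{align*}
Q_i^\gamma(P)&:=2\gamma P-G_i^\top P-PG_i,\\
\Gamma_n&:=\inf\{\gamma:\ \exists P\succ0,\ Q_i^\gamma(P)\succeq0\ \ \forall i\}.
\end{align*}
A \emph{common Lyapunov matrix} (CLM) is a $P\succ0$ with $Q_i^\gamma(P)\succ0$ for all $i$. It exists if and only if $\gamma>\Gamma_n$. In that case $\gamma-\Gamma_n$ is the supremum of the decay rates that quadratic Lyapunov functions certify for \eqref{eq:lpv}.

To describe the limit, let $s_1,k_1,\ldots,s_N,k_N$ be freely independent semicircular operators, each with density $\sqrt{4-x^2}/(2\pi)$, and let $c_i=(s_i+\ii k_i)/\sqrt2$. They generate a von Neumann algebra $\M$ with trace $\tau$, and $\|c_i\|=2$. Let $L^2$ be the completion of $\M$ under $\|y\|_2=\tau(y^*y)^{1/2}$. The algebra $\M$ acts on $L^2$ from the left and is the commutant of the right multiplications. An element is \emph{centered} if its trace is zero. Given free subalgebras that generate $\M$, a \emph{reduced word} is a product of centered elements in which neighbors come from different subalgebras. Reduced words are centered, those with different sequences of subalgebras are orthogonal, and together with $1$ they span $L^2$ (see \cite{vdn1992}).

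The following published facts will be used.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For every polynomial $q$, $\frac1n\tr q(G)\to\tau(q(c))$ and $\|q(G)\|\to\|q(c)\|$ in probability (\cite{schultz2005}).
\item The eigenvalue distribution of $G_1$ converges in probability to the uniform law on the unit disc (\cite{tao2010}).
\item $L^2$ is the orthogonal sum of the Wigner chaoses $\mathcal{H}_d$, $d\ge0$. Each $y\in\mathcal{H}_d$ is a polynomial, and $\|y\|\le(d+1)\|y\|_2$ (Bo\.zejko's inequality, see \cite{biane1998}). The monomials $c_w$ with $|w|=d$ are orthonormal in $\mathcal{H}_d$.
\item Let $(c_i')$ be a free copy of $(c_i)$ and $0<r<1$. The substitution $c_i\mapsto rc_i+\sqrt{1-r^2}c_i'$ extends to a $*$-homomorphism $\phi$ on $\M$. If $\mathcal{E}$ is the conditional expectation onto $\M$, then $\mathcal{E}\phi$ multiplies $\mathcal{H}_d$ by $r^d$ (\cite{bks1997}).
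\item A function of $G$ that is $\ell$-Lipschitz for $\|\cdot\|_F$ exceeds its median by $t$ with probability at most $e^{-nt^2/(2\ell^2)}$. Also, $\mathbb{P}(\|G_i\|>2+t)\le e^{-nt^2/2}$ (\cite{davidson2001}).
\end{enumerate}
In particular, $\max_i\|G_i\|\le3$ w.h.p., and we use this without further comment. Define
\begin{align}\label{eq:free}
\gamma_N:=\inf\{\gamma:\ &\exists P\in\M,\ P\succeq1,\nonumber\\
&c_i^*P+Pc_i\preceq2\gamma P\ \ \forall i\}.
\end{align}
The main result is the following.

\begin{thm}\label{thm:main}
Fix $N\ge2$. Then $1\le\gamma_N\le\sqrt2$, and $\Gamma_n\to\gamma_N$ in probability. More precisely:
\begin{enumerate}[label=\arabic*)]
\item If $\gamma>\gamma_N$, there are a real polynomial $p$ and constants $\varepsilon,K>0$, all independent of $n$, such that w.h.p.\ $P=p(G)$ satisfies $I\preceq P\preceq KI$ and $P\in\mathcal{P}_A^\varepsilon$ for every $A\in\mathrm{conv}(A_{(1)},\ldots,A_{(N)})$.
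\item If $\gamma<\gamma_N$, then w.h.p.\ there is no CLM.
\end{enumerate}
\end{thm}
The proof is given in Section~\ref{sec:proof}, after four auxiliary results.

\subsection{Lyapunov inequalities on small subspaces}
Call $a=(a_1,\ldots,a_N)$, with $a_i\in\mathbb{R}^{m\times m}$, \emph{admissible} if $\sum_ia_ia_i^\top\preceq I$ and $\sum_ia_i^\top a_i\preceq I$. For $\xi\in\mathbb{R}^{n\times m}$ put
\[
T_a\xi:=\sum_{i}G_i\xi a_i .
\]
In the next lemma $a$ may depend on $G$. The proof combines the moment comparison of \cite{ht1999} and \cite{buchholz2001}, a union bound over coefficients as in \cite{pisier2014}, and a splitting of singular values familiar from low-rank recovery (\cite{recht2010}).

\begin{lem}\label{lem:power}
For each integer $L\ge1$ there is $\eta>0$ such that w.h.p.
\[
\|T_a^L\xi\|_F\le100L\|\xi\|_F
\]
for all $m\le\eta n$, all admissible $a$ and all $\xi\in\mathbb{R}^{n\times m}$.
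\end{lem}
\begin{pf}
\emph{Step 1: a fixed tuple.} Fix $m\le n$ and an admissible $a$, and identify $T_a$ with $\sum_iG_i\otimes a_i^\top$. By Wick's formula,
\[
\mathbb{E}\tr\big[((T_a^L)^\top T_a^L)^p\big]=\sum_\pi\omega_\pi\tr b_\pi .
\]
Here $\pi$ runs over the pairings of the $2pL$ factors, and $\omega_\pi\ge0$ depends on neither $a$ nor $N$. The matrix $b_\pi$ is a product of factors $a_i$ and $a_i^\top$, summed over all indices that are constant on the pairs of $\pi$.

Give each pair its own tensor factor $\mathbb{R}^N$. Then $b_\pi$ is a product of block columns, one at the right end of each pair, and block rows, one at each left end, all tensored with identities. These are contractions by admissibility, so $|\tr b_\pi|\le m$. The sum $\sum_\pi\omega_\pi$ is the same moment for the single matrix $G_1$. Hence
\[
\mathbb{E}\|T_a^L\|^{2p}\le n^2\,\mathbb{E}\|G_1^L\|^{2p}.
\]
Let $\hat G_i$ be the Frobenius projection of $G_i$ onto $\{\|\cdot\|\le3\}$. The quantity $\|\hat G_1^L\|$ is Lipschitz in $G_1$, and it converges in probability to $\|c_1^L\|\le L+1$ by (F1) and (F3). By (F5), $\mathbb{P}(\|G_1^L\|>L+2)$ is exponentially small in $n$. Take $p=\lceil\log_2n\rceil+2$. Then $\mathbb{E}\|G_1\|^{4pL}$ is polynomially bounded, and the Cauchy--Schwarz inequality gives $\mathbb{E}\|G_1^L\|^{2p}\le2(L+2)^{2p}$ for large $n$. By Markov's inequality,
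\begin{align}\label{eq:fixed}
\mathbb{P}(\|T_a^L\|>2L+4)\le2n^24^{-p}\le1/8 .
\end{align}

\emph{Step 2: flat matrices.} Fix $K>0$. With $\hat G$ in place of $G$, define
\[
f_a:=\max\{\|T_a^L\xi\|_F:\ \|\xi\|_F\le1,\ \|\xi\|\le K/\sqrt m\}.
\]
We have $\|(\hat G_w-\hat G'_w)\xi\|_F\le L3^{L-1}\|\xi\|\max_i\|G_i-G'_i\|_F$ for $|w|=L$. So $f_a$ is $C/\sqrt m$-Lipschitz in $G$, where $C$ depends only on $N,L,K$. By \eqref{eq:fixed} and (F5),
\[
\mathbb{P}(f_a>2L+5)\le e^{-nm/(2C^2)}.
\]
Also, $f_a$ is $C'$-Lipschitz in $a$ for the norm $\max_i\|a_i\|$, with $C'=C'(N,L)$. The admissible tuples have a $1/C'$-net of at most $(1+2C')^{Nm^2}$ admissible points. If $\eta$ is small, the union bound over these nets and over $m\le\eta n$ is at most $\sum_{m\ge1}e^{-nm/(4C^2)}\to0$. Thus w.h.p.\ $f_a\le2L+6$ for all $m\le\eta n$ and all admissible $a$.

\emph{Step 3: general matrices.} Let $\|\xi\|_F=\|\zeta\|_F=1$, and let $R\ge2$ be an integer. Order the terms of the singular value decomposition of $\xi$ decreasingly. For $j\ge0$, let $\xi_j$ collect the terms numbered $R^j,\ldots,R^{j+1}-1$. Put $x_j=\|\xi_{j-1}\|_F+\|\xi_j\|_F$, with $\xi_{-1}=0$. Then $\sum_jx_j^2\le4$ and
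\[
\|\xi_j\|\le\sqrt2\,R^{-j/2}x_j,\qquad\|\xi_j\|_*\le R^{(j+1)/2}x_j .
\]
Define $\zeta_l$ and $y_l$ from $\zeta$ in the same way.

The rows of the matrices $\xi_ja_w$ with $|w|\le L$ span a subspace of dimension $m'\le\min\{m,(N+1)^LR^{j+1}\}$. Compressing the $a_i$ to this subspace preserves admissibility and leaves these products unchanged. Step 2 with $K^2=2R(N+1)^L$ therefore gives $\|T_a^L\xi_j\|_F\le(2L+6)x_j$.

Moreover, $T_a^L$ is bounded by $(3N)^L$ in both the spectral and the nuclear norm. Hence
\[
|\langle\zeta_l,T_a^L\xi_j\rangle|\le\sqrt2\,(3N)^LR^{(1-|j-l|)/2}x_jy_l .
\]
Use the first bound for $|j-l|\le1$ and the second otherwise. For $R$ large, depending only on $N$ and $L$, summation gives $|\langle\zeta,T_a^L\xi\rangle|\le4(3(2L+6)+1)\le100L$.
\end{pf}

\begin{lem}\label{lem:local}
Let $\gamma>1$. There are $\eta,C>0$ such that the following holds w.h.p. For every subspace $\mathcal{V}\subset\mathbb{R}^n$ with $\dim\mathcal{V}\le\eta n$, there is a symmetric $X$ with $\|X\|\le C$ and
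\[
v^\top Q_i^\gamma(X)v\ge\|v\|^2\quad\text{for all }v\in\mathcal{V}\text{ and all }i.
\]
\end{lem}
\begin{pf}
Choose $L$ with $100L\le\gamma^L/2$, and take $\eta$ from Lemma~\ref{lem:power}. Factor $\gamma^L-T_a^L$ and use $\|T_a\|\le3N$. This gives $\kappa>0$, independent of $n$, such that
\begin{align}\label{eq:sep}
\|\gamma\xi-T_a\xi\|_F\ge\kappa\|\xi\|_F
\end{align}
for all $m\le\eta n$ and all admissible $a$.

Let $Y_i\succeq0$ have range in $\mathcal{V}$, with $\sum_i\tr Y_i=1$. Write $\sum_iY_i=\xi\xi^\top$ with $\xi$ of full column rank. Then $Y_i=\xi E_i\xi^\top$ with $E_i\succeq0$ and $\sum_iE_i=I$. Put
\[
\psi=\sum_iG_i\xi E_i,\qquad D=2\gamma\xi\xi^\top-\psi\xi^\top-\xi\psi^\top .
\]
Then $\sum_i\tr(Y_iQ_i^\gamma(X))=\tr(XD)$ for symmetric $X$, and
\begin{align*}
\gamma^2\xi\xi^\top&=\psi\psi^\top+\gamma D-(\psi-\gamma\xi)(\psi-\gamma\xi)^\top\\
&\preceq\psi\psi^\top+\gamma|D| .
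\end{align*}
By the factorization lemma of \cite{douglas1966}, there are contractions $u,u'$ with $\gamma\xi=\psi u+(\gamma|D|)^{1/2}u'$. The tuple $a_i=E_iu$ is admissible because $\sum_iE_i^2\preceq I$, and $\psi u=T_a\xi$. Hence \eqref{eq:sep} gives $\|D\|_*\ge\kappa^2/\gamma$, that is,
\[
\min_{(Y_i)}\ \max_{\|X\|\le1}\ \sum_i\tr(Y_iQ_i^\gamma(X))\ge\kappa^2/\gamma .
\]
The minimax theorem gives the claim with $C=\gamma/\kappa^2$.
\end{pf}

\subsection{Dimension-free conditioning}\label{sec:proof}
The next lemma controls the middle of the spectrum of every CLM. It is the only step that needs $N\ge2$.

\begin{lem}\label{lem:tight}
Let $N\ge2$, $\gamma>0$, $0<\eta<1/2$ and $d=\lfloor\eta n\rfloor$. There is $K$ such that w.h.p.\ every $P\succ0$ with $Q_1^\gamma(P),Q_2^\gamma(P)\succeq0$ satisfies $p_d\le Kp_{n-d+1}$, where $p_1\ge\cdots\ge p_n$ are its eigenvalues.
\end{lem}
\begin{pf}
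We first show that, for some $\varepsilon>0$, w.h.p.
\begin{align}\label{eq:noinv}
\max_{i=1,2}\|(I-\Pi)G_i\Pi\|_F>\varepsilon\sqrt n
\end{align}
for every orthogonal projection $\Pi$ of rank $r\in[d,n-d]$. Put $\nu=r(n-r)$, which is at least $\eta n^2/4$ for large $n$. The projections of rank $r$ have an $\varepsilon$-net in spectral norm with at most $(C/\varepsilon)^\nu$ points, where $C$ is absolute (\cite{szarek1998}). If \eqref{eq:noinv} fails, its left side is at most $7\varepsilon\sqrt n$ at some net point. For a fixed projection, the two quantities $n\|(I-\Pi)G_i\Pi\|_F^2$ are independent $\chi^2_\nu$ variables. So this event has probability at most $(C_\eta\varepsilon)^{2\nu}$, with $C_\eta$ depending only on $\eta$. A union bound proves \eqref{eq:noinv} for small $\varepsilon$.

Now suppose $p_d>\Lambda^\Lambda p_{n-d+1}$ for an integer $\Lambda\ge2$. Among the $\Lambda$ intervals $(\lambda,\Lambda\lambda]$ with $\lambda=\Lambda^jp_{n-d+1}$, $0\le j<\Lambda$, one contains at most $n/\Lambda$ eigenvalues. Let $\Pi$ and $\Pi'$ be the spectral projections of $P$ for $(0,\lambda]$ and $(\Lambda\lambda,\infty)$. Both have rank at least $d$.

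For $i=1,2$, put $B=P^{1/2}G_iP^{-1/2}$. The matrix $2\gamma I-B-B^\top$ is positive semidefinite with trace at most $(2\gamma+6)n$, and $\|\Pi'B^\top\Pi\|\le3$. Thus $\|\Pi'B\Pi\|_*\le(2\gamma+9)n$, and $\|\Pi'G_i\Pi\|_*\le(2\gamma+9)n/\sqrt\Lambda$. Therefore
\[
\|(I-\Pi)G_i\Pi\|_F^2\le9n/\Lambda+3(2\gamma+9)n/\sqrt\Lambda .
\]
For large $\Lambda$ this contradicts \eqref{eq:noinv}.
\end{pf}

\begin{thm}\label{thm:cond}
Let $N\ge2$ and $1<\beta<\gamma$. There is $K$, independent of $n$, such that the following holds w.h.p. If $\Gamma_n<\beta$, then some $P$ with $I\preceq P\preceq KI$ satisfies $Q_i^\gamma(P)\succeq0$ for all $i$.
\end{thm}
\begin{pf}
Let $\beta'=(\beta+\gamma)/2$. Choose $\eta<1/2$ and $C$ so that Lemma~\ref{lem:local} applies both to $(G_i)$ at $\beta'$ and to $(G_i^\top)$ at $\gamma$. Let $P_0\succ0$ satisfy $Q_i^\beta(P_0)\succeq0$ for all $i$. By Lemma~\ref{lem:tight}, we may scale it so that $p_{n-d+1}=1$ and $p_d\le K_0$.

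Let $\mathcal{V}$ be spanned by the eigenvectors of the $d$ smallest eigenvalues, and let $\Pi$ be the projection onto $\mathcal{V}$. Then $P_0\succeq I-\Pi$. Take $X$ from Lemma~\ref{lem:local}. Each $Q_i^{\beta'}(X)$ is bounded, and it is at least $I$ on $\mathcal{V}$. Hence, for a constant $C_1$,
\[
Q_i^{\beta'}(X)\succeq\tfrac12I-C_1(I-\Pi).
\]
Following the combination in \cite{li2026}, set
\[
P_1=\alpha P_0+X,\qquad\alpha=\frac{C_1}{2(\beta'-\beta)}.
\]
Since $Q_i^{\beta'}(P_0)\succeq2(\beta'-\beta)P_0$, we get $Q_i^{\beta'}(P_1)\succeq\frac12I$. The matrix $G_1-\beta'I$ is Hurwitz, so $P_1\succ0$. Testing the inequality on eigenvectors gives $P_1\succeq I/(4\beta'+12)$. Also, all but at most $d$ eigenvalues of $P_1$ are at most $\alpha K_0+C$.

The inverse $P_1^{-1}$ satisfies the inequalities at $\beta'$ for the matrices $G_i^\top$. Its norm is bounded, and all but at most $d$ of its eigenvalues are bounded away from zero. Repeat the construction for $(G_i^\top)$, passing from $\beta'$ to $\gamma$. The resulting $P_2=\alpha'P_1^{-1}+X'$ is bounded above and below by positive constants independent of $n$. A multiple of $P_2^{-1}$ is the required $P$.
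\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Taking $P=1$ in \eqref{eq:free} gives $\gamma_N\le\sqrt2$.

1) Let $P\succeq1$ be feasible in \eqref{eq:free} at some $\beta<\gamma$. With $\phi$ from (F4), $\phi(P)$ satisfies the same inequalities for $\phi(c_i)$, and $\|\phi(c_i)-c_i\|\to0$ as $r\to1$. Hence, for $r$ close to $1$,
\[
2\gamma\phi(P)-c_i^*\phi(P)-\phi(P)c_i\succeq\gamma-\beta .
\]
Applying $\mathcal{E}$ gives the same inequalities for $\mathcal{E}\phi(P)\succeq1$. If $P^{(d)}$ is the component of $P$ in $\mathcal{H}_d$, then $\mathcal{E}\phi(P)=\sum_dr^dP^{(d)}$, and this series converges in norm by (F3). A truncation is a self-adjoint polynomial $p$ that satisfies all the inequalities with positive margins. By (F1), w.h.p.\ so does $p(G)$, with half these margins. As $G$ is real, we may replace the coefficients of $p$ by their real parts. Scaling and taking convex combinations prove 1).

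2) By (F2), $\Gamma_n\ge1-o(1)$ in probability. With 1), this shows $\gamma_N\ge1$, and it proves 2) when $\gamma_N=1$. Otherwise, suppose that $1<\beta<\beta'<\gamma_N$ and that $\mathbb{P}(\Gamma_n<\beta)$ does not tend to zero. By (F1) and Theorem~\ref{thm:cond}, we can select realizations, with $n\to\infty$, along which all normalized traces converge as in (F1) and there are matrices $P_n$ with
\[
I\preceq P_n\preceq KI,\qquad Q_i^{\beta'}(P_n)\succeq0 .
\]
Along a subsequence, the limits
\[
\lim\tfrac1n\tr\big(q'(G)^*P_nq(G)\big)
\]
exist for all polynomials $q,q'$. They form a sesquilinear form whose value at $(q,q)$ lies between $\|q(c)\|_2^2$ and $K\|q(c)\|_2^2$. It is therefore represented by an operator $1\preceq P\preceq K$ on $L^2$. By cyclicity of the trace, $P$ commutes with right multiplications, so $P\in\M$. The limit of $\frac1n\tr(q(G)^*Q_i^{\beta'}(P_n)q(G))\ge0$ shows that $P$ is feasible in \eqref{eq:free} at $\beta'<\gamma_N$. This is a contradiction. \hfill$\square$

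\section{Application to Polytopic LPV Systems}\label{sec:app}
By Theorem~\ref{thm:main}, the best quadratic decay rate of \eqref{eq:lpv} converges to $\gamma-\gamma_N$ when $\gamma>\gamma_N$. We now locate $\gamma_N$.

\subsection{Few vertices}
Summing over all matrix products is a known way to obtain a common quadratic norm in discrete time (see, e.g., \cite{blondel2005}). We apply it to a Cayley transform for which the sum can be evaluated. Put
\[
\bar\gamma_N:=\Big(\tfrac12+\tfrac14\sqrt{4+(N-1)^2}\Big)^{1/2}.
\]
\begin{thm}\label{thm:few}
For every $N\ge2$, we have $\gamma_N\le\bar\gamma_N$. In particular, $1\le\gamma_2<1.0291$. If $\gamma>\bar\gamma_N$, then w.h.p.\ the linear equation
\begin{align}\label{eq:stein}
P-\sum_{i=1}^NZ_i^\top PZ_i=I,\quad Z_i=G_i(2\gamma I-G_i)^{-1},
\end{align}
has a unique solution, and this solution is a CLM.
\end{thm}
\begin{pf}
Let $\gamma>\bar\gamma_N$. Since $\gamma>1$, the operator $z_i=c_i(2\gamma-c_i)^{-1}$ is a norm convergent power series in $c_i$ without constant term. By (F3) and Parseval's identity,
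\begin{align*}
\chi:=\sum_{j\ge1}\|z_1^j\|_2^2&=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{|2\gamma-e^{\ii\vartheta}|^2-1}\\
&=\frac1{4\gamma\sqrt{\gamma^2-1}} .
\end{align*}
The condition $\gamma>\bar\gamma_N$ is exactly $(N-1)\chi<1$. Split a word $w$ into maximal runs of equal letters. The monomials of $z_w$ have the same sequence of runs, so $\|z_w\|_2^2$ is the product of the squared norms of the runs. Including the empty word, we obtain
\begin{align}\label{eq:sum}
\sum_w\|z_w\|_2^2=1+\frac{N\chi}{1-(N-1)\chi}<\infty .
\end{align}
Choose $r>1$ with $\gamma/r>\bar\gamma_N$. Replacing $\gamma$ by $\gamma/r$ multiplies the degree-$d$ part $z_w^{(d)}$ by $r^d$. Hence $\sum_{w,d}r^{2d}\|z_w^{(d)}\|_2^2<\infty$. By (F3) and the Cauchy--Schwarz inequality,
\[
\|z_w\|^2\le\Big(\sum_d(d+1)^2r^{-2d}\Big)\sum_dr^{2d}\|z_w^{(d)}\|_2^2 .
\]
Thus $\sum_w\|z_w\|^2<\infty$, and $\sum_{|w|=L}\|z_w\|^2<1$ for some $L$.

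W.h.p.\ $\|G_i\|\le1+\gamma<2\gamma$, so the series for $Z_i$ converge uniformly, and (F1) gives $\sum_{|w|=L}\|Z_w\|^2<1$. Then the $L$-th power of the map $P\mapsto\sum_iZ_i^\top PZ_i$ is a strict contraction. So \eqref{eq:stein} has the unique solution $P=\sum_wZ_w^\top Z_w\succ0$. Finally, $P-Z_i^\top PZ_i\succ0$, and
\[
2\gamma Q_i^\gamma(P)=(2\gamma I-G_i)^\top(P-Z_i^\top PZ_i)(2\gamma I-G_i).
\]
Hence $P$ is a CLM, and $\gamma_N\le\gamma$ by Theorem~\ref{thm:main}.
\end{pf}

\subsection{Many vertices}
\begin{thm}\label{thm:many}
As $N\to\infty$,
\[
\gamma_N=\sqrt2-\Big(\frac5{7\sqrt2}+o(1)\Big)\Big(\frac{15\pi}{16N}\Big)^{2/5}.
\]
\end{thm}
We work entirely in $\M$, and all asymptotic notation refers to $N\to\infty$. Let $\mathcal{A}_j$ be the algebra generated by $s_j,k_j$. For a function $y$ of a generic pair $(s,k)$, its copy in $\mathcal{A}_j$ is written $y_j$. Put
\[
b=2-s\succeq0,\qquad B=b-\ii k .
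\]
The inequalities in \eqref{eq:free} then read
\begin{align}\label{eq:gap}
\Rp(PB_j)\succeq\Delta P\ \ \forall j,\qquad\Delta=2-\sqrt2\gamma .
\end{align}
Let $\pi_j$ be the projection of $L^2$ onto the span of the reduced words in $\mathcal{A}_1,\ldots,\mathcal{A}_N$ that begin or end in $\mathcal{A}_j$. A word has only two ends, so
\begin{align}\label{eq:ends}
\sum_j\pi_j\preceq2 .
\end{align}
We first show that every feasible $P$ is close to a constant.

\begin{lem}\label{lem:flat}
For each $N$, let $P\in\M$ be positive, with $\tau(P)=1$ and $\Rp(PB_j)\succeq0$ for all $j$. Then $\|P-1\|_2\to0$.
\end{lem}
\begin{pf}
For fixed $y,y'$, define an operator $\Theta_j$ on $L^2$ by
\[
\Theta_jF=y_jFy_j'-\tau(y)\tau(y')(F-\tau(F))-\tau(yy')\tau(F).
\]
Evaluation on $1$ and on reduced words shows that $(1-\pi_j)\Theta_j(1-\pi_j)=0$. Thus $\Theta_j=\pi_j\Theta_j+(1-\pi_j)\Theta_j\pi_j$, and \eqref{eq:ends} gives
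\begin{align}\label{eq:avg}
\Big\|\frac1N\sum_j\Theta_j\Big\|=O(N^{-1/2}).
\end{align}

Take $a=1-3\ii k$. Then $\tau(a^*)=1$, $\tau(Ba)=-1$ and $\Rp\tau(a^*Ba)=20$. Averaging $\Rp(a_j^*PB_ja_j)\succeq0$ over $j$ gives $P\preceq21+W$, where $\|W\|_2=O(N^{-1/2})\|P\|_2$ by \eqref{eq:avg}. Pairing with $(P-21)_+$ yields $\|(P-21)_+\|_2\le\|W\|_2$. Hence $\|P\|_2=O(1)$ and $\|(P-21)_+\|_2\to0$.

It remains to show that $\mu:=\tau(|P-1|)\to0$. Let $\varphi=\operatorname{sign}(P-1)-\tau(\operatorname{sign}(P-1))$. Then $\tau(\varphi)=0$, $\|\varphi\|\le2$ and $\tau(P\varphi)=\mu$. Fix $t>0$. Choose a bounded real function $u$ of $s$ with $\tau(u^2)=1$ and $\tau(bu^2)\le t^2$. Put $v=\ii ku$ and $\xi_j=u_j+t\varphi v_j$. By \eqref{eq:avg},
\begin{align*}
0&\le\frac1N\sum_j\Rp\tau(\xi_j^*PB_j\xi_j)\\
&=\tau(bu^2)+t\mu\Rp\big(\tau(v^*Bu)+2\tau(vu)\big)\\
&\qquad+2t^2\tau(P\varphi^2)+o(1).
\end{align*}
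Here $\tau(v^*Bu)=-1$ and $\tau(vu)=0$. Thus $t\mu\le9t^2+o(1)$. As $t$ is arbitrary, $\mu\to0$.
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{thm:many}.}
Let $g=(\delta-b)_+$, where $\delta>0$ is chosen so that $N\tau(g)=1/4$. The density of $b$ near zero is asymptotic to $\sqrt x/\pi$. Therefore $\tau(g)\sim4\delta^{5/2}/(15\pi)$ and $\tau(g^2)\sim16\delta^{7/2}/(105\pi)$, which give
\[
\delta\sim\Big(\frac{15\pi}{16N}\Big)^{2/5},\qquad N\tau(g^2)\sim\frac\delta7 .
\]
Define the centered self-adjoint operators
\begin{align*}
x_j&=-\ii[k_j,g_j],&X&=\textstyle\sum_jx_j,\\
U_j&=X-x_j,&V_j&=\tfrac\ii2[U_j,k_j].
\end{align*}
Here $U_j$ is free from $\mathcal{A}_j$. By freeness, $\tau(x_j^2)=2\tau(g^2)-2\tau(g)^2$, and so
\begin{align*}
&\sigma^2:=\tau(U_j^2)=2N\tau(g^2)+o(\delta)\sim2\delta/7,\\
&\tau(V_j^2)=\sigma^2/2,\qquad\tau(V_jU_j)=0 .
\end{align*}
We have $\|x_j\|\le4\delta$. For free centered self-adjoint summands, $\|\sum_jx_j\|\le\max_j\|x_j\|+2(\sum_j\|x_j\|_2^2)^{1/2}$ (\cite{voiculescu1986}). Hence $X$, $U_j$ and $V_j$ have norm $O(\sqrt\delta)$. The theorem is equivalent to the statement that the supremum of the feasible $\Delta$ in \eqref{eq:gap} is $\delta-\sigma^2+o(\delta)$.

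\emph{Construction of a Lyapunov operator.} Take $P=e^X$, fix $j$, and drop the index. We need a lower bound for $H=\Rp(e^{X/2}Be^{-X/2})$. Taylor expansion gives, in operator norm,
\[
H=b-\tfrac\ii2[X,k]+\tfrac18[U,[U,b]]+O(\delta^{3/2}).
\]
Since $\frac\ii2[x,k]=kgk-\Rp(k^2g)$, this becomes
\begin{align*}
H&=b+g-V-W+\tfrac14\Rp(U^2b)+O(\delta^{3/2}),\\
W&:=kgk-\Rp((k^2-1)g)+\tfrac14UbU .
\end{align*}
By the Cauchy--Schwarz inequality, $\frac14\Rp(U^2b)\succeq-\sqrt\delta\,b-O(\delta^{3/2})$.

View $\M$ as the free product of the algebra of $s$ and the algebra $\mathcal{B}$ of the other $2N-1$ semicircular operators. Let $e'$ be the projection onto the reduced words that begin in the algebra of $s$, and let $e=1-e'$. Then
\[
ef(s)e=\tau(f(s))e,\qquad e'ye'=\tau(y)e'\quad(y\in\mathcal{B}).
\]
In particular, $ye'=eye'$ for centered $y\in\mathcal{B}$. It follows that $e'Ve'=0$ and $\|Ve'\|^2=\sigma^2/2$. It also follows that
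\[
e'kgke'=\tau(g)e',\qquad e'UbUe'=2\sigma^2e',
\]
and $\|e'(k^2-1)ge'\|=O(\|eg\|)=O(\delta^{7/4})$. Moreover, $\|W\|=O(\delta)$. Bounding the off-diagonal blocks by the Cauchy--Schwarz inequality gives, for each fixed $t\in(0,1)$,
\[
V+W\preceq(t+o(1))e+\frac{\sigma^2}{2t}+\frac{\sigma^2}2+o(\delta).
\]
Put $h=(1-\sqrt\delta)(b-\delta)_++\delta^{5/4}$. Since $b+g=\max\{b,\delta\}$,
\[
(1-\sqrt\delta)b+g\succeq h+\delta-o(\delta).
\]
The spectral set $\{b\le2\delta\}$ contributes $O(\delta^{1/4})$ to $\tau(h^{-1})$. Dominated convergence on its complement gives $\tau(h^{-1})\to\tau(b^{-1})=1$. Since $\|h^{-1/2}e\|^2=\tau(h^{-1})$, we have $(t+o(1))e\preceq h$ for large $N$. Altogether,
\[
H\succeq\delta-\frac{\sigma^2}{2t}-\frac{\sigma^2}2-o(\delta).
\]
Letting $t\to1$ shows that $\Delta=\delta-\sigma^2-o(\delta)$ is feasible.

\emph{Optimality.} Let $P$ satisfy \eqref{eq:gap} with $\Delta\ge0$ and $\tau(P)=1$. Fix $\varepsilon>0$ and put $\rho=(b+\varepsilon)^{-1}$. Constants below may depend on $\varepsilon$. For a bounded real $\lambda$, to be chosen, define
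\begin{align*}
S_j&=\rho_jV_j-\tfrac12U_j,&Y_j&=(1+\lambda S_j)g_j(1+\lambda S_j)^*,\\
Y&=\textstyle\sum_jY_j,&D&=\textstyle\sum_j\Rp(B_jY_j).
\end{align*}
Pairing \eqref{eq:gap} with $Y_j\succeq0$ gives
\begin{align}\label{eq:dual}
\Delta\,\tau(PY)\le\tau(PD).
\end{align}
Expand $D=D_0+\lambda D_1+\lambda^2D_2$.

First, $D_0=\sum_jb_jg_j+X/2$. As $bg=\delta g-g^2$ and $\|\sum_jg_j\|_2=O(1)$,
\[
\tau(D_0)=\frac\delta4-\frac{\sigma^2}2+o(\delta),\qquad\|D_0-X/2\|_2=O(\delta).
\]

Next, the $j$-th summand of $D_1$ is, without indices, the real part of
\begin{align*}
&\tfrac\ii2(B\rho)U(kg)-\tfrac\ii2(B\rho k)Ug-\tfrac12BUg\\
&+\tfrac\ii2(Bg)U(k\rho)-\tfrac\ii2(Bgk)U\rho-\tfrac12(Bg)U .
\end{align*}
Each term has the form $yUy'$ with $y,y'\in\mathcal{A}_j$, so $\tau(D_1)=0$. Centering $y$ and $y'$ writes the term as $\tau(y)\tau(y')U$ plus an element of the range of $\pi_j$ with $L^2$ norm $O(\sigma\|g\|_2)$. Using $\tau(B)=2$ and $\tau(Bf(s)k)=-\ii\tau(f(s))$, the coefficients of $U$ add up to $-\kappa$, where
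\[
\kappa=\tau(g)(1+\tau(\rho))+\tfrac12\tau(bg).
\]
By \eqref{eq:ends},
\[
\|D_1+\kappa(N-1)X\|_2=O(\sigma\sqrt N\|g\|_2)=O(\delta).
\]
Choose $\lambda=1/(2\kappa(N-1))$, which tends to $2/(1+\tau(\rho))$. Then the multiples of $X$ cancel in $D_0+\lambda D_1$.

For centered $y,y'\in\mathcal{B}$, freeness gives $\tau(gyf(s)y')=\tau(g)\tau(f(s))\tau(yy')$. Hence
\[
\tau(D_2)=\frac14\Big(\tau(\rho^2b)\frac{\sigma^2}2+\frac{\sigma^2}2\Big)\le\frac{\sigma^2}8(1+\tau(\rho)).
\]
To bound $\|D_2\|_2$, let $w_j=B_jS_jg_jS_j^*$. Then $\|w_j\|_2^2=O(\delta^2\tau(g^2))$. For $j\ne l$, write $U_j=x_l+U'$ and $U_l=x_j+U'$, where $U'=X-x_j-x_l$. This expands $w_j^*w_l$ into boundedly many words of bounded length in $\mathcal{A}_j$, $\mathcal{A}_l$ and $U'$.

By freeness, the trace of such a word is a universal linear combination of products of traces, each taken within one algebra, with every letter used once. The displayed letters $g_j$ and $g_l$ lie in different traces, and each contributes a factor $\tau(g)$. Four other letters have norm $O(\sqrt\delta)$. Thus $|\tau(w_j^*w_l)|=O(\delta^2\tau(g)^2)$, and $\|D_2\|_2=O(\delta)$. The same expansion gives $\|Y\|_2=O(1)$, and $\tau(Y)=\frac14+O(\delta)$.

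We have shown $\|D\|_2=O(\delta)$. By Lemma~\ref{lem:flat}, $\tau(PD)=\tau(D)+o(\delta)$ and $\tau(PY)\to1/4$. So \eqref{eq:dual} gives
\[
\Delta\le\delta-2\sigma^2+\frac{2\sigma^2}{1+\tau(\rho)}+o(\delta).
\]
As $\varepsilon\to0$, we have $\tau(\rho)\to1$. Hence $\Delta\le\delta-\sigma^2+o(\delta)$. \hfill$\square$

\subsection{Discussion}
Apply Lemma~\ref{lem:power} with $m=1$ and $a_i=\theta_i$. It shows that, for every $\gamma>1$, w.h.p.\ all matrices of the polytope in \eqref{eq:lpv} are Hurwitz. For two vertices, a shift three percent above this value already guarantees a CLM w.h.p. For large $N$, the polytope is w.h.p.\ Hurwitz without a CLM for each $\gamma\in(1,\gamma_N)$, and this interval approaches $(1,\sqrt2)$. Since $\gamma_N$ is nondecreasing in $N$, Theorem~\ref{thm:many} also gives $\gamma_N<\sqrt2$ for every $N$. Thus the identity is never optimal, but the gain from solving the LMI vanishes like $N^{-2/5}$.

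The results are limited to Gaussian entries, and $n$ tends to infinity before $N$ does. They give no rate of convergence in $n$. We have not determined the exact value of $\gamma_N$ for any single $N\ge2$, and we do not claim that $\bar\gamma_N$ is tight.

\section{Numerical Example}\label{sec:ex}
The numbers in this section are evaluations of the formulas above, not simulations. Theorem~\ref{thm:few} gives the following upper bounds, rounded upward.
\begin{center}
\begin{tabular}{c|ccccc}
$N$&2&3&4&5&6\\\hline
$\bar\gamma_N$&1.030&1.099&1.184&1.273&1.359
\end{tabular}
\end{center}
For $N\ge7$, the bound $\sqrt2$ is smaller than $\bar\gamma_N$. The constant in Theorem~\ref{thm:many} is
\[
C_*=\frac5{7\sqrt2}\Big(\frac{15\pi}{16}\Big)^{2/5}\approx0.778 .
\]

Take $N=2$ and $\gamma=1.1$. As $n\to\infty$, each vertex alone has decay rate $0.1$. The symmetric part of each vertex has largest eigenvalue tending to $\sqrt2-1.1\approx0.314$, so the identity is not even a non-strict Lyapunov matrix. Here $\chi\approx0.496<1$, so \eqref{eq:stein} yields a CLM w.h.p. By \eqref{eq:sum}, its average eigenvalue tends to $(1+\chi)/(1-\chi)\approx2.97$. The best rate certified by a CLM converges to $1.1-\gamma_2$, which lies between $0.0709$ and $0.1$.

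\section{Conclusion}\label{sec:con}
For a fixed number $N\ge2$ of independent Gaussian vertices, the existence of a common Lyapunov matrix has a sharp threshold as the dimension grows. This threshold is within three percent of the Hurwitz threshold for two vertices, and it approaches $\sqrt2$ at the rate $N^{-2/5}$ with an explicit constant. It remains open whether $\gamma_2=1$, and what the smallest $N$ with $\gamma_N>1$ is.

\begin{thebibliography}{99}

\bibitem[{Ahmadi and Jungers(2016)}]{ahmadi2016}
Ahmadi, A.A. and Jungers, R.M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.}, 21, 118--129.

\bibitem[{Biane and Speicher(1998)}]{biane1998}
Biane, P. and Speicher, R. (1998). Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields}, 112, 373--409.

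\bibitem[{Blondel and Nesterov(2005)}]{blondel2005}
Blondel, V.D. and Nesterov, Y. (2005). Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27, 256--272.

\bibitem[{Bo\.zejko et~al.(1997)}]{bks1997}
Bo\.zejko, M., K\"ummerer, B., and Speicher, R. (1997). $q$-Gaussian processes: non-commutative and classical aspects. \emph{Comm. Math. Phys.}, 185, 129--154.

\bibitem[{Buchholz(2001)}]{buchholz2001}
Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319, 1--16.

\bibitem[{Davidson and Szarek(2001)}]{davidson2001}
Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland.

\bibitem[{Dayawansa and Martin(1999)}]{dayawansa1999}
Dayawansa, W.P. and Martin, C.F. (1999). A converse Lyapunov theorem for a class of dynamical systems which undergo switching. \emph{IEEE Trans. Automat. Control}, 44, 751--760.

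\bibitem[{Douglas(1966)}]{douglas1966}
Douglas, R.G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17, 413--415.

\bibitem[{Haagerup and Thorbj{\o}rnsen(1999)}]{ht1999}
Haagerup, U. and Thorbj{\o}rnsen, S. (1999). Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4, 341--450.

\bibitem[{Haagerup and Thorbj{\o}rnsen(2005)}]{ht2005}
Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 162, 711--775.

\bibitem[{King and Nathanson(2006)}]{king2006}
King, C. and Nathanson, M. (2006). On the existence of a common quadratic Lyapunov function for a rank one difference. \emph{Linear Algebra Appl.}, 419, 400--416.

\bibitem[{Li et~al.(2026)}]{li2026}
Li, M., Zhu, L., and Nagahara, M. (2026). A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems. arXiv:2604.15624.

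\bibitem[{May(1972)}]{may1972}
May, R.M. (1972). Will a large complex system be stable? \emph{Nature}, 238, 413--414.

\bibitem[{Narendra and Balakrishnan(1994)}]{narendra1994}
Narendra, K.S. and Balakrishnan, J. (1994). A common Lyapunov function for stable LTI systems with commuting $A$-matrices. \emph{IEEE Trans. Automat. Control}, 39, 2469--2471.

\bibitem[{Pisier(2014)}]{pisier2014}
Pisier, G. (2014). Random matrices and subexponential operator spaces. \emph{Israel J. Math.}, 203, 223--273.

\bibitem[{Qu and Li(2019)}]{qu2019}
Qu, G. and Li, N. (2019). On the exponential stability of primal-dual gradient dynamics. \emph{IEEE Control Syst. Lett.}, 3, 43--48.

\bibitem[{Recht et~al.(2010)}]{recht2010}
Recht, B., Fazel, M., and Parrilo, P.A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52, 471--501.

\bibitem[{Schultz(2005)}]{schultz2005}
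Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields}, 131, 261--309.

\bibitem[{Shorten and Narendra(2003)}]{shorten2003}
Shorten, R.N. and Narendra, K.S. (2003). On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form. \emph{IEEE Trans. Automat. Control}, 48, 618--621.

\bibitem[{Shorten et~al.(2007)}]{shorten2007}
Shorten, R., Wirth, F., Mason, O., Wulff, K., and King, C. (2007). Stability criteria for switched and hybrid systems. \emph{SIAM Rev.}, 49, 545--592.

\bibitem[{Szarek(1998)}]{szarek1998}
Szarek, S.J. (1998). Metric entropy of homogeneous spaces. \emph{Banach Center Publ.}, 43, 395--410.

\bibitem[{Tang and Allesina(2014)}]{tang2014}
Tang, S. and Allesina, S. (2014). Reactivity and stability of large ecosystems. \emph{Front. Ecol. Evol.}, 2, 21.

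\bibitem[{Tao and Vu(2010)}]{tao2010}
Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law. With an appendix by M.~Krishnapur. \emph{Ann. Probab.}, 38, 2023--2065.

\bibitem[{Voiculescu(1986)}]{voiculescu1986}
Voiculescu, D. (1986). Addition of certain non-commuting random variables. \emph{J. Funct. Anal.}, 66, 323--346.

\bibitem[{Voiculescu et~al.(1992)}]{vdn1992}
Voiculescu, D.V., Dykema, K.J., and Nica, A. (1992). \emph{Free Random Variables}. American Mathematical Society.

\end{thebibliography}

\end{document}
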